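\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wh}{\widehat}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\title{The Exact Trade-off Between Settings and Shots\\ in Low-rank Pauli Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

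\begin{abstract}
Quantum state tomography (QST) with random Pauli observables spends $KM$ copies of a state on $K$ measurement settings and $M$ shots per setting. Existing guarantees bound the recovery error up to unspecified factors, which leaves open how the error depends on this split. We determine the exact limit, as the dimension $D=2^n$ grows, of the smallest mean squared error that any estimator can achieve for a rank-$r$ state with Haar-random eigenvectors. The limit solves a scalar fixed-point equation. The result covers every spectrum of bounded condition number and every rank up to $D^{1-\beta}$, for any fixed $\beta>0$. For pure states it says that the optimal fidelity $F$, when positive, satisfies
\[
KM\sim\frac{D^2}{1-F}+(1+F)DM .
\]
It follows that one shot per setting is asymptotically optimal, both on average and in the worst case, and that repeated shots begin to raise the average error when $M$ is of order $rD$. A polynomial-time spectral estimator approaches the optimal error to any fixed precision.
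\end{abstract}

\section{Introduction}

Quantum state tomography (QST) estimates the $D\times D$ density matrix $\rho$ of an $n$-qubit system, $D=2^n$, from measurements on many copies. States prepared in the laboratory are often close to having small rank $r$. Compressed sensing exploits this by measuring only a small random subset of the $D^2$ Pauli observables \cite{gross,liu,flammia}.

Such an experiment has two parameters: the number $K$ of observables, or settings, and the number $M$ of shots for each. Qin, Jameson, Gong, Wakin and Zhu \cite{qin} asked how they should be traded against each other. For $K\gtrsim rD\log^6D$ and $M\lesssim K/n$, they bounded the squared error of factorized least squares by a multiple of $rD^2\log D/(KM)$. The multiple improves as $K$ grows. This fact and their simulations suggest that $M=1$ is the best choice. An upper bound for one estimator, however, cannot prove this or measure the cost of another choice. That requires an answer to the following question.

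\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering\textbf{Question}: With $K$ random Pauli settings and $M$ shots per setting,\\ what is the smallest error that any estimator can achieve?}}
\end{center}

\paragraph{Main results}
We answer this question exactly in the limit of many qubits.

\begin{theorem}[informal version of Theorems \ref{thm:main} and \ref{thm:alg}]
Let $\rho$ have rank $r\le D^{1-\beta}$, Haar-random eigenvectors, and eigenvalues $\theta_1/r,\dots,\theta_r/r$ of comparable size. The minimum of $r\,\E\|\wh\rho-\rho\|_F^2$ over all estimators is $m(s)+o(1)$, where
\[
s=\frac{r^2D^2}{KM}+\frac{rD}{K}\,m(s),\qquad
m(s)=\frac1r\sum_{i=1}^r\Big[\theta_i^2-\Big(\theta_i-\frac{s}{\theta_i}\Big)_+^2\Big].
\]
This value can be approached to any fixed precision in polynomial time, knowing only $r$. If $M\le rD^{1-\beta}$, it is also the minimax error over all states with this spectrum.
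\end{theorem}

The first term in the equation for $s$ is shot noise and depends only on $KM$. The second is the cost of using few settings. It is significant only when $K=O(rD)$, which is below the range covered by the restricted isometry property (RIP).

In this range an optimal estimator must use the same data many times, and Pauli matrices have no independent entries with which to control the resulting dependence. We reuse the data through a recursive form of cross-fitting and prove that the noise at each step still obeys the semicircle law. An information inequality then shows that no estimator does better.

\paragraph{Related works}
Recovery from $rD\,\mathrm{polylog}\,D$ Pauli observables was established in \cite{gross,liu}. Copy complexity and minimax rates are known up to logarithmic factors \cite{flammia,kx}. The closest work is \cite{qin}; see also the review \cite{review}. Approximate message passing (AMP) \cite{dmm} was applied to Pauli tomography numerically in \cite{ampqst}, whose authors note that the hypotheses of AMP theory fail in this model. For measurements with $D$ outcomes, near-optimal copy or setting counts appear in \cite{grewal,cho}. None of these works determines the optimal error as a function of $K$ and $M$.

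Fixed-point equations of our type are familiar for Gaussian sensing matrices. At low rank they were derived by the non-rigorous replica method in \cite{ssz}. They were proved in \cite{xmzk} for rank proportional to $D$ and $K$ proportional to $D^2$, under a uniform central limit assumption that Pauli matrices do not satisfy. Universality of AMP for rank-one sensing matrices is studied in \cite{nls}.

Several ingredients of our proof have precedents. The function $m$ comes from the theory of spiked random matrices \cite{bgn}. Sums of \emph{independent} random Pauli terms are known to behave like Gaussian matrices \cite{bvh,cdbbt}, and our main technical task is to treat the dependent sums created by reusing data. Cross-fitting is standard in statistics \cite{dml}. The lower bound adapts the area argument of coding theory and sparse PCA \cite{mmu,dm}.

\subsection{Notation}
We write $[L]=\{1,\dots,L\}$, $x_+=\max(x,0)$, and $X^*$ for the adjoint. The spectral, Frobenius and trace norms are $\|X\|$, $\|X\|_F$ and $\|X\|_1$. The Euclidean norm of the $r$ largest singular values is $\|X\|_{(r)}$. The traceless part of $X$ is $X^\circ=X-(\tr X/D)I$. For Hermitian $X$, the matrix $[X]_r$ keeps the $r$ eigenvalues of largest modulus. The constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, may depend on fixed parameters but not on $n$.

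\section{Preliminary}

\paragraph{Pauli observables}
Let $\cP$ be the set of the $D^2$ tensor products of single-qubit Pauli matrices, including the identity. For $P,Q\in\cP$ we have $PQP=\chi_P(Q)Q$ with $\chi_P(Q)=\pm1$. The functions $P\mapsto\chi_P(Q)$ are orthonormal under the uniform distribution. A shot of $P$ returns $\pm1$ with mean $\tr(P\rho)$.

The identity carries no information about $\rho$, and we discard it as follows. A \emph{random setting} $A$ is a uniform element of $\cP$, replaced by the zero matrix if it equals $I$. A shot of the zero matrix is a fair sign. For every matrix $X$,
\begin{equation}\label{eq:pauli}
\E[D\tr(AX)A]=X^\circ,\qquad
\E|\tr(AX)|^2=\frac{\|X^\circ\|_F^2}{D},\qquad
\E[AXA]=\frac{\tr X}{D}I-\frac{X}{D^2}.
\end{equation}

\paragraph{Spiked semicircle laws}
For $s>0$ and $\im\zeta>0$, the equation $sg^2-\zeta g+1=0$ has one root in each open half-plane. The lower root $g_s(\zeta)$ is the Stieltjes transform of the semicircle law on $[-2\sqrt s,2\sqrt s]$. For $\theta>0$ there is a probability measure $\nu_{\theta,s}$ with
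\begin{equation}\label{eq:nu}
\int\frac{d\nu_{\theta,s}(x)}{\zeta-x}=\frac{1}{1/g_s(\zeta)-\theta}.
\end{equation}
On $(2\sqrt s,\infty)$ the function $g_s$ decreases from $s^{-1/2}$ to $0$, and $\zeta=sg_s+1/g_s$. Taking the residue at $g_s=1/\theta$ shows that the only mass of $\nu_{\theta,s}$ above $2\sqrt s$ is an atom at $\theta+s/\theta$ of weight
\[
q(\theta,s)=(1-s/\theta^2)_+ .
\]

\section{Exact Recovery Error for Pauli Observable Measurements}

\subsection{Measurement setting and the asymptotic regime}

\begin{definition}[Measurement setting]
Draw random settings $A_1,\dots,A_K$ independently of each other and of $\rho$. Measure each on $M$ copies of $\rho$. Let $\wh y_k$ be the average outcome for $A_k$, and let $e_k=\wh y_k-\tr(A_k\rho)$.
\end{definition}

\begin{definition}[Asymptotic regime]\label{def:regime}
Fix $\kappa\ge1$ and $0<\beta\le1/2$, and let $n\to\infty$ with $1\le r\le D^{1-\beta}$. The state is
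\[
\rho=\Theta/r,\qquad \Theta=\sum_{i=1}^r\theta_iu_iu_i^*,\qquad \theta_i\in[1/\kappa,\kappa],\qquad \sum_i\theta_i=r,
\]
where $u_1,\dots,u_r$ are the first columns of a unitary matrix $U$. The $\theta_i$ are deterministic, and their empirical distribution converges weakly to $\mu$. The numbers $K$ and $M$ satisfy
\[
\tau_n:=\frac{r^2D^2}{KM}\to\tau\in(0,\infty),\qquad \gamma_n:=\frac{rD}{K}\to\gamma\in[0,\infty).
\]
\end{definition}

We work in this regime throughout. The average and worst-case optimal errors are
\[
\cR_n=\inf_{\wh\rho}\ \E_{U\sim\mathrm{Haar}}\,\E\big[r\|\wh\rho-\rho\|_F^2\big],\qquad
\cR_n^{\max}=\inf_{\wh\rho}\ \sup_U\ \E\big[r\|\wh\rho-\rho\|_F^2\big].
\]
The infima range over all estimators, including those that know the spectrum.

\subsection{A fixed-point equation for the optimal error}

Define
\[
m(s)=\int\theta^2\big[1-q(\theta,s)^2\big]\,d\mu(\theta),\qquad\text{so that}\qquad m'(s)=2\int q(\theta,s)\,d\mu(\theta).
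\]
This function is nondecreasing and concave, and $0\le m(s)\le\min(2s,\kappa^2)$. Hence $(\tau+\gamma m(s))/s$ decreases strictly from $\infty$ to $0$, and
\begin{equation}\label{eq:fp}
s=\tau+\gamma\,m(s)
\end{equation}
has a unique positive solution $s_\star$.

\begin{theorem}\label{thm:main}
In the regime of Definition \ref{def:regime}, $\cR_n\to m(s_\star)$. If in addition $M\le rD^{1-\beta}$, then $s_\star=\tau$ and $\cR_n^{\max}\to m(\tau)$.
\end{theorem}

\begin{corollary}[Pure states]\label{cor:pure}
For a Haar-random pure state, the largest expected fidelity $\E\tr(\wh\rho\rho)$ over state-valued estimators converges to $F=(1-s_\star)_+$. This limit is positive if and only if $\tau+\gamma<1$, and in that case
\begin{equation}\label{eq:pure}
KM=(1+o(1))\Big[\frac{D^2}{1-F}+(1+F)DM\Big].
\end{equation}
\end{corollary}

Both statements are proved in Appendix \ref{app:main}. The corollary places the threshold for nonzero fidelity at $K=D+D^2/M$.

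\paragraph{Number of settings versus number of shots}
By \eqref{eq:fp}, the number of copies needed for error $m(s)$ is, to leading order,
\begin{equation}\label{eq:law}
KM=\frac{r^2D^2}{s}+\frac{m(s)}{s}\,rDM .
\end{equation}
Fixing the budget $KM$ fixes $\tau$, and then $\gamma=\tau\lim M/(rD)$. This has three consequences.
\begin{itemize}
\item One shot per setting is asymptotically optimal. It gives error $m(\tau)$ both on average and in the worst case, while every choice of $M$ has $\cR_n^{\max}\ge\cR_n\ge m(\tau)-o(1)$.
\item Every $M=o(rD)$ gives the same limiting average error as $M=1$. In particular, in the RIP range $K\gtrsim rD\log^6D$ the split does not affect this error at leading order.
\item When $M$ is of order $rD$, the error increases strictly with $\gamma$ until it reaches the trivial value $\int\theta^2d\mu$. If $\gamma<1/2$ and we let $\tau\to0$ after $n\to\infty$, then $m(s_\star)\sim2\tau/(1-2\gamma)$. In the original units, the optimal squared Frobenius error is then $2rD^2/\big(M(K-2rD)\big)$.
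\end{itemize}
Equation \eqref{eq:law} also handles a cost for changing settings. If a change takes as long as $T$ shots, the total time $K(T+M)$ given by \eqref{eq:law} is minimized at $M=\sqrt{TrD/m(s)}$.

\paragraph{Comparison with arbitrary allocations}
One could also choose observables nonuniformly or adaptively. For pure states, a van Trees argument in the manner of \cite{gm} limits the possible gain.

\begin{proposition}\label{prop:adaptive}
Suppose a protocol takes $N$ shots of adaptively chosen Pauli observables on a Haar-random pure state and outputs a pure state with expected fidelity $F$. Then $NF(1-F)\ge(DF-1)^2$.
\end{proposition}

The proof is in Appendix \ref{app:adaptive}. For fixed $F\in(0,1)$ the bound reads $N\ge D^2/(1-F)-D^2-o(D^2)$. Compared with \eqref{eq:pure} at $M=1$, no allocation saves more than $(1+o(1))D^2$ copies, whatever the target fidelity.

\section{Cross-fitted Spectral Estimation with Optimal Error}

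Fix an integer $L\ge\max(\kappa,2)$. Choose disjoint blocks $\cK_0,\dots,\cK_L\subset[K]$ of size $K_0=\lfloor K/(L+1)\rfloor$, and define
\[
H_j=\frac rDI+\frac{rD}{K_0}\sum_{k\in\cK_j}\wh y_kA_k,\qquad
\cC_j(X)=\frac{D}{K_0}\sum_{k\in\cK_j}\tr(A_kX)A_k-X^\circ .
\]
Then
\[
H_j=\Theta+\wh Z_j+\cC_j(\Theta),\qquad \wh Z_j=\frac{rD}{K_0}\sum_{k\in\cK_j}e_kA_k .
\]
Thus $H_j$ is an unbiased estimate of $\Theta$, with shot noise $\wh Z_j$ and sampling noise $\cC_j(\Theta)$. Given a pilot estimate $X$ computed without block $j$, subtracting $\cC_j(X)$ keeps it unbiased and changes the sampling noise to $\cC_j(\Theta-X)$.

Fix a smooth $f:\mathbb R\to[0,1]$ that is supported in $[1/L,2L]$ and equals $1$ on $[2/L,L]$. The filter
\[
\Phi(Y)=f\big(Y-2D^{-1/2}\|Y\|_F\,I\big)
\]
selects eigenvectors of $Y$ above the estimated edge of the noise. Starting from $\wh X_\emptyset=0$, compute for all nonempty $S\subseteq[L]$, in order of size,
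\begin{equation}\label{eq:alg}
\wh Y_S=\frac1{|S|}\sum_{j\in S}\big[H_j-\cC_j(\wh X_{S\setminus j})\big],\qquad
\wh X_S=\big[\Phi(\wh Y_S)H_0\Phi(\wh Y_S)\big]_r .
\end{equation}
The output $\wh\rho$ is the Frobenius projection of $\wh X_{[L]}/r$ onto the convex set of states with spectral norm at most $L/r$. The computation takes $O(2^L)$ eigendecompositions and matrix products, and $O(2^LLD(K+D))$ further operations.

The error follows a scalar recursion. Put $\varphi(\theta,s)=f(\theta+s/\theta-2\sqrt s)$ and $\epsilon_0=\int\theta^2d\mu$. For $t\in[L]$ put
\begin{equation}\label{eq:se}
s_t=\frac{L+1}{t}(\tau+\gamma\epsilon_{t-1}),\qquad
\epsilon_t=\int\theta^2\big[1-(2\varphi^2-\varphi^4)q^2\big]\,d\mu(\theta),
\end{equation}
where $\varphi$ and $q$ are evaluated at $(\theta,s_t)$.

\begin{theorem}[State evolution]\label{thm:alg}
Suppose that $U$ is Haar-random, or that $M\le rD^{1-\beta}$ and $U$ is an arbitrary deterministic sequence.
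\begin{enumerate}
\item[(a)] As $n\to\infty$, $r^{-1}\|\wh X_{[L]}-\Theta\|_F^2\to\epsilon_L$ in probability.
\item[(b)] Let $\wh P$ project onto the $\lfloor D/n\rfloor$ leading eigenvectors of $\Phi(\wh Y_{[L]})$. Then, in probability,
\[
\frac1r\sum_{i=1}^r\big(\varphi(\theta_i,s_L)q(\theta_i,s_L)-\|\wh Pu_i\|^2\big)_+\to0 .
\]
\item[(c)] As $L\to\infty$, $\limsup\epsilon_L\le m(s_\star)$ and $\limsup s_L\le s_\star$.
\end{enumerate}
\end{theorem}

The proof is in Appendices \ref{app:alg} and \ref{app:sd}. It shows that the filter retains only $D^{1-c}$ directions, so the small block $\cK_0$ suffices to estimate $\Theta$ on their span. For this reason we never need to exclude spurious outlying eigenvalues.

\section{Conclusion}

For low-rank states with random eigenvectors, equation \eqref{eq:fp} gives the optimal error of tomography with random Pauli observables. It proves the asymptotic optimality of single-shot settings suggested in \cite{qin} and gives the cost of every other split. When $\gamma>0$, some assumption on the eigenvectors is necessary: $O(D)$ random settings contain only $O(1)$ diagonal observables on average, so they cannot identify a computational basis state. We have not shown that least squares attains the optimum, and our results give no rate of convergence in $n$. Two further open problems are to close the gap of $D^2$ copies in Proposition \ref{prop:adaptive} and to find the corresponding law for Pauli basis measurements.

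\appendix

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:pure}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The final projection in the algorithm does not increase the loss, and it bounds the loss by $2L$. Theorem \ref{thm:alg}(a) and (c) therefore give $\limsup\cR_n\le m(s_\star)$. If $M\le rD^{1-\beta}$, then $\gamma=0$ and the same bound holds for $\cR_n^{\max}$. Since $\cR_n^{\max}\ge\cR_n$, it remains to prove $\liminf\cR_n\ge m(s_\star)$.

Let $\eta=D^{-1/4}$ and
\begin{equation}\label{eq:F}
\cF=\Big\{\max_{Q\in\cP\setminus\{I\}}|\tr(Q\rho)|\le\eta\Big\}.
\end{equation}
Each $\tr(Q\rho)$ is centered and $O(1)$-Lipschitz in $U$, so $\PP(\cF)\to1$ by Lemma \ref{lem:tools}(b). We condition the prior on $\cF$. This changes Bayes risks by $o(1)$, because posterior means have loss at most $2\kappa$.

For $v>0$, let $\cR_n(v)$ be the Bayes risk with $\lfloor vK\rfloor$ settings of $M$ shots each. Let $\cI_n(v)$ be the mutual information between $U$ and these data. Let $s(v)$ solve $vs=\tau+\gamma m(s)$, and put $\cE(v)=m(s(v))$. The upper bound, applied with parameters $(\tau/v,\gamma/v)$, gives
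\begin{equation}\label{eq:upv}
\limsup_n\cR_n(v)\le\cE(v)\qquad\text{for every }v>0 .
\end{equation}

\emph{Step 1: an upper bound on the information.}
Condition on the first $k$ settings, their outcomes, and the next setting $A$. Then $y=\tr(A\rho)$ lies in $[-\eta,\eta]$ and has some variance $w\le\eta^2$. After $i$ shots of $A$, the best linear estimator of $y$ has mean squared error at most $w/(1+iw)$. The same bound therefore holds for the posterior mean $\bar y$. The relative entropy between signs with means $y$ and $\bar y$ is at most $(y-\bar y)^2/(2(1-\eta^2))$. Hence the $M$ shots carry information at most
\[
\frac{1}{2(1-\eta^2)}\sum_{i=0}^{M-1}\frac{w}{1+iw}\le\frac{1+\eta^2}{2(1-\eta^2)}\log(1+Mw).
\]
Here we used $x\le(1+\eta^2)\log(1+x)$ for $0\le x\le\eta^2$ and telescoped. By \eqref{eq:pauli}, $\E w=\cR_n(k/K)/(rD)$. Apply Jensen's inequality, sum over $k$, and use $M/(rD)=\gamma_n/\tau_n$. For every $\alpha>0$ this gives
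\begin{equation}\label{eq:Iup}
\frac{\cI_n(\alpha)}{rD}\le\int_0^\alpha\ell(\cR_n(v))\,dv+o(1),\qquad
\ell(x):=\int_0^x\frac{dx'}{2(\tau+\gamma x')},
\end{equation}
because $(2\gamma_n)^{-1}\log(1+\gamma_nx/\tau_n)\to\ell(x)$ uniformly on bounded sets.

\emph{Step 2: a lower bound on the information.}
Take $\alpha$ so large that $s(\alpha)<\kappa^{-2}$. Put $h_\alpha=\int\log(\theta^2/s(\alpha))\,d\mu$ and fix $0<h<h_\alpha$. Apply Theorem \ref{thm:alg} with $\lfloor\alpha K\rfloor$ settings. By part (c), for large $L$ we have $\varphi(\theta,s_L)=1$ and $q(\theta,s_L)=1-s_L/\theta^2$ on $[1/\kappa,\kappa]$, and also $\int\log(\theta^2/s_L)\,d\mu>h$. Put $b_i=\|(I-\wh P)u_i\|^2$. By part (b) and the inequality $\log(x+\delta)\le\log x+\delta/x$, the event
\[
\mathcal G=\Big\{\sum_i\log b_i\le-rh\Big\}
\]
has probability $p\to1$.

Now suppose instead that $U$ is Haar-random and independent of $\wh P$. Put $a=D-\lfloor D/n\rfloor-r$. Given $u_1,\dots,u_{i-1}$, the vector $u_i$ is uniform on the sphere of a space of dimension $D-i+1$. This space meets $\ker\wh P$ in dimension at least $a$. Thus $b_i$ dominates a $\mathrm{Beta}(a,D-i+1-a)$ variable, and
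\[
\E\big[b_i^{-(a-1)}\mid \wh P,u_1,\dots,u_{i-1}\big]\le\binom{D-i}{a-1}\le\binom{D}{a-1}=e^{o(D)} .
\]
By Markov's inequality, $\mathcal G$ now has probability $p'\le e^{-rD(h-o(1))}$. Conditioning on $\cF$ does not affect this estimate. The data-processing inequality gives $\cI_n(\alpha)\ge p\log(1/p')-\log2$. Letting $h\uparrow h_\alpha$, we obtain
\begin{equation}\label{eq:Ilow}
\liminf_n\frac{\cI_n(\alpha)}{rD}\ge h_\alpha .
\end{equation}

\emph{Step 3: comparing the two bounds.}
The fixed-point equation gives $v\,\ell'(\cE(v))=1/(2s(v))$. Integration by parts yields
\[
\int_0^\alpha\ell(\cE(v))\,dv=\alpha\,\ell(\cE(\alpha))+\int_{s(\alpha)}^\infty\frac{m'(s)}{2s}\,ds .
\]
The last integral equals $h_\alpha-1+s(\alpha)\int\theta^{-2}d\mu$. Since $\ell(x)\le x/(2\tau)$ and $m(s)\le2s$, the first term on the right is at most $\alpha s(\alpha)/\tau=1+\gamma\cE(\alpha)/\tau$. As $s(\alpha)=O(1/\alpha)$,
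\begin{equation}\label{eq:area}
\int_0^\alpha\ell(\cE(v))\,dv\le h_\alpha+O(1/\alpha).
\end{equation}

Suppose that $\cR_n(1)\le\cE(1)-2\delta$ along a subsequence, for some $\delta>0$. Since $\cR_n(v)$ is nonincreasing and $\cE$ is continuous, $\cR_n(v)\le\cE(v)-\delta$ on a fixed interval $[1,1+\delta']$. Use \eqref{eq:upv} and the reverse Fatou lemma outside this interval. Then \eqref{eq:Iup}, \eqref{eq:Ilow} and \eqref{eq:area} give
\[
h_\alpha\le h_\alpha+O(1/\alpha)-\frac{\delta\delta'}{2(\tau+\gamma\kappa^2)} .
\]
This is false for large $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pure}]
Here $m(s)=1-(1-s)_+^2$. If $\bar\rho$ is the posterior mean, every state-valued estimator satisfies
\[
\E\tr(\wh\rho\rho)=\E\tr(\wh\rho\bar\rho)\le(\E\|\bar\rho\|_F^2)^{1/2}=(1-\cR_n)^{1/2}\to(1-s_\star)_+ .
\]
Conversely, write $\wh X_{[L]}=xvv^*$ with $\|v\|=1$. Then $\|\wh X_{[L]}-\rho\|_F^2\ge1-(v^*\rho v)^2$, so Theorem \ref{thm:alg} shows that $vv^*$ approaches this fidelity as $L$ grows. Finally, $s_\star<1$ exactly when $\tau+\gamma<1$. In that case \eqref{eq:fp} reads $1-F=\tau+\gamma(1-F^2)$, which is \eqref{eq:pure}.
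\end{proof}

\section{Proof of Proposition \ref{prop:adaptive}}\label{app:adaptive}

\begin{proof}
Let $T$ range over an orthonormal basis of the Hermitian matrices, and let $\partial_T$ denote the derivative along $\rho\mapsto e^{itT}\rho e^{-itT}$. Let $p_\rho$ be the likelihood of the transcript and $h=\tr(\wh\rho\rho)$. From $\sum_TT^2=DI$ and $\sum_TT\rho T=I$ we get $\sum_T\partial_T^2h=-2(Dh-1)$. Also $\sum_T(\partial_Th)^2=\|[\rho,\wh\rho]\|_F^2=2h(1-h)$.

A shot of $P\ne I$ with mean $y$ has total Fisher information $\|[\rho,P]\|_F^2/(1-y^2)=2$, for almost every $\rho$. The scores of successive shots are martingale differences, so $\E\sum_T(\partial_T\log p_\rho)^2\le2N$. Integration by parts with respect to Haar measure, followed by the Cauchy--Schwarz and Jensen inequalities, gives
\[
2|DF-1|=\Big|\E\sum_T\partial_Th\,\partial_T\log p_\rho\Big|\le\sqrt{2F(1-F)}\,\sqrt{2N}.\qedhere
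\]
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

We use two conventions. First, $\xi\prec a$ means that $\|\xi\|_{L^p}\le D^{o(1)}a$ for every fixed $p$, uniformly in all indices. This relation is preserved by products and by maxima over polynomially many indices. It implies that $|\xi|\le D^\varepsilon a$ outside an event of superpolynomially small probability. All variables below have polynomially bounded moments, so such events can be ignored in expectations. Second, $\xi$ is \emph{negligible} if $\PP(|\xi|>D^{-c})\to0$ for some $c>0$. A matrix is negligible if its spectral norm is. Note that $D\lesssim K\lesssim D^4$.

By passing to subsequences, and conditioning on $U$ in the first case, it suffices to treat two cases.
\begin{description}
\item[Case I.] $M\le rD^{1-\beta}$ and $U$ is deterministic. Then $\gamma_n\lesssim D^{-\beta}$. Put $\omega=0$ and $\xi_k=e_k$.
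\item[Case II.] $M>rD^{1-\beta}\ge\sqrt D$ and $U$ is Haar-random. Put $\omega=1$ and $\xi_k=z_k/\sqrt M$. Here, given $U$ and the settings, $z_k$ is a standard normal variable coupled to $\sqrt Me_k$ optimally in $L^2$, independently over $k$. The vector $z$ is then independent of $U$ and the settings.
\end{description}

\subsection{An idealized recursion}

Let $Z_j=(rD/K_0)\sum_{k\in\cK_j}\xi_kA_k$ and $X_\emptyset=0$, and define
\begin{equation}\label{eq:ideal}
V_S=\omega(\Theta-X_S),\qquad
Y_S=\Theta+\frac1{|S|}\sum_{j\in S}\big[Z_j+\cC_j(V_{S\setminus j})\big],\qquad
X_S=\Phi(Y_S)\Theta\Phi(Y_S).
\end{equation}
The matrix $X_S$ has rank at most $r$ and norm at most $\kappa$. It depends only on $U$ and the blocks in $S$. Since $\xi_k,e_k\prec M^{-1/2}$, Lemmas \ref{lem:tools}(a) and \ref{lem:basic}(a) give $\|Y_S\|\prec1$ and $\|H_0\|\prec1$.

The next lemma uses symmetry to show that the iterates have small Pauli coefficients.

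\begin{lemma}\label{lem:flat}
The following hold in Case II.
\begin{enumerate}
\item[(a)] With probability $1-e^{-cn^2}$ over the settings, every $X_S$ and $Y_S$ is an $n^C$-Lipschitz function of $(U,z/\sqrt D)$, from the Euclidean norm to $\|\cdot\|_{(r)}$.
\item[(b)] Fix the settings and $P\in\cP$, and put $\chi_P(0)=1$. The map $\pi_P:(U,(z_k))\mapsto(PU,(\chi_P(A_k)z_k))$ preserves the law of $(U,z)$ and conjugates $\Theta$, $X_S$ and $Y_S$ by $P$.
\item[(c)] For $Q\in\cP\setminus\{I\}$, we have $\tr(Q\Theta)\prec\sqrt{r/D}$ and $\tr(QX_S)\prec\sqrt{r/D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Pad a block with independent settings until it has $\max(K_0,rDn^8)$ elements, and apply Lemma \ref{lem:tools}(c). With the stated probability,
\[
\sum_{k\in\cK_j}|\tr(A_kX)|^2\lesssim n^8\frac KD\|X\|_F^2\qquad\text{whenever }\rank X\le4r .
\]
By duality, $\|\sum_{k\in\cK_j}x_kA_k\|_{(r)}\lesssim n^4\sqrt{K/D}\,\|x\|_2$ for all $x$. Hence $Z_j$ is $O(n^4)$-Lipschitz in $z/\sqrt D$, and $\|\cC_j(X)\|_{(r)}\lesssim n^8\|X\|_F$ when $\rank X\le4r$. By Lemma \ref{lem:basic}(b), two inputs satisfy $\|X_S-X_S'\|_F\lesssim\|\Theta-\Theta'\|_F+\|Y_S-Y_S'\|_{(r)}$. Induction on $|S|$ proves (a).

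(b) The map conjugates $\Theta$ and $Z_j$ by $P$. Both $\cC_j$ and $\Phi$ commute with this conjugation.

(c) If $P$ anticommutes with $Q$, then $\pi_P$ changes the sign of both traces. They therefore have mean zero given the settings. On the event in (a) they are $n^C\sqrt r$-Lipschitz, and Lemma \ref{lem:tools}(b) applies.
\end{proof}

Fix $S$ with $|S|=t\ge1$ and put $K'=tK_0$. For $k\in\cK_j$ with $j\in S$, write $V_{(k)}=V_{S\setminus j}$. Sums over $k$ will range over these $K'$ indices. The noise $W=Y_S-\Theta$ is
\begin{equation}\label{eq:W}
W=\sum_kW_k,\qquad W_k=c_kA_k-\frac{V_{(k)}^\circ}{K'},\qquad c_k=\frac{D}{K'}\big(r\xi_k+\tr(A_kV_{(k)})\big).
\end{equation}
In both cases $c_k\prec K^{-1/2}$; in Case II this uses Lemma \ref{lem:flat}(c). Define
\[
\sigma_k=\frac{r^2D^2}{K'^2M}+\frac{D}{K'^2}\|V_{(k)}^\circ\|_F^2=O(1/K),\qquad \sigma=\sum_k\sigma_k .
\]
Let $\Pi$ project onto the range of $\Theta$.

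\begin{lemma}[Semicircle law for cross-fitted noise]\label{lem:sd}
For $\im\zeta>0$ put $G=(\zeta-W)^{-1}$, $g=\tr G/D$, $\Psi=(\zeta-\sigma g)G-I$ and $\Lambda=(1+|\zeta|)/\im\zeta$. For large $n$, uniformly in $\zeta$,
\[
\E|\zeta g-\sigma g^2-1|^2+\frac1r\,\E\|\Pi\Psi\Pi\|_F^2\le\Lambda^CD^{-\beta/3}.
\]
\end{lemma}

The proof is in Appendix \ref{app:sd}.

\subsection{State evolution of the idealized recursion}

We prove by induction on $t=|S|$ that $r^{-1}\|X_S-\Theta\|_F^2\to\epsilon_t$. All limits of random variables are in probability. The claim holds for $t=0$. For $t\ge1$, the induction hypothesis and the bound $(\tr V_{(k)})^2/D=o(r)$ give $\sigma\to s:=s_t$.

\emph{The estimated edge.}
Take $\zeta=iy$ with $y=D^{\beta/20}$, so that $\Lambda\le2$. Expanding the resolvent in powers of $1/\zeta$ gives
\[
\operatorname{Re}(\zeta g-\sigma g^2-1)=\frac{\sigma-\|W\|_F^2/D}{y^2}+O\Big(\frac{1+\|W\|^3}{y^3}\Big).
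\]
Lemma \ref{lem:sd} and $\|W\|\prec1$ imply $\|W\|_F^2/D\to s$. Since $\|\Theta\|_F^2=o(D)$, also $D^{-1/2}\|Y_S\|_F\to\sqrt s$.

\emph{The rank of the filter.}
Let $J=[2\sqrt s+1/(2L),\,2\sqrt s+3L]$. With probability tending to one, $\rank\Phi(Y_S)$ is at most the number of eigenvalues of $Y_S$ in $J$. By interlacing, this is at most $r$ plus the corresponding number for $W$. For any $0<\eta\le1$, the latter number is at most $2D\int_J|\im g(x+i\eta)|\,dx$.

Put $\delta=\zeta g-\sigma g^2-1$. Then $g$ lies within $\sqrt{|\delta|/\sigma}$ of one of the roots $(\zeta\pm\sqrt{\zeta^2-4\sigma})/(2\sigma)$. For $\zeta=x+i\eta$ with $x\in J$, and $\sigma$ close to $s$, both roots have imaginary part $O(\eta)$. Take $\eta=D^{-c}$ with $c$ small. Since $\Lambda=O(1/\eta)$, Lemma \ref{lem:sd} and Markov's inequality show that $\int_J\sqrt{|\delta|}\,dx$ is negligible. Hence
\begin{equation}\label{eq:rank}
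D^{-1}\rank\Phi(Y_S)\ \text{is negligible.}
\end{equation}

\emph{The overlap with the state.}
Now fix $\zeta$. Since $\im g\le0$, Lemma \ref{lem:sd} gives $g\to g_s(\zeta)$, and then $r^{-1}\|\Pi G\Pi-g_s\Pi\|_F^2\to0$. The bounded matrix $R=\Pi(\zeta-Y_S)^{-1}\Pi$ satisfies $R=\Pi G\Pi(I+\Theta R)$. Thus $r^{-1}\|(I-g_s\Theta)R-g_s\Pi\|_F^2\to0$. The inverse of $I-g_s\Theta$ is bounded because $g_s$ is not real. By \eqref{eq:nu},
\begin{equation}\label{eq:overlap}
\frac1r\Big\|\Pi h(Y_S)\Pi-\sum_i\Big(\int h\,d\nu_{\theta_i,s}\Big)u_iu_i^*\Big\|_F^2\to0
\end{equation}
for $h(x)=1/(\zeta-x)$. These functions and their conjugates span a dense subspace of $C_0(\mathbb R)$, so \eqref{eq:overlap} holds for all $h\in C_0(\mathbb R)$.

Apply this to $h=f(\cdot-2\sqrt s)$ and to $h^2$, and note that $\|\Phi-h(Y_S)\|\to0$, where $\Phi=\Phi(Y_S)$. In the norm $r^{-1/2}\|\cdot\|_F$, the matrices $\Pi\Phi\Pi$ and $\Pi\Phi^2\Pi$ are therefore asymptotically diagonal in the basis $(u_i)$, with entries $\varphi q$ and $\varphi^2q$ evaluated at $(\theta_i,s)$. Substituting into
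\[
\|X_S-\Theta\|_F^2=\tr\Theta^2-2\tr(\Theta\Phi\Theta\Phi)+\tr(\Theta\Phi^2\Theta\Phi^2)
\]
gives the limit $\epsilon_t$ in \eqref{eq:se} and completes the induction.

\subsection{Comparison with the algorithm}

\emph{The shot noise.}
In Case I, $\wh Z_j=Z_j$. In Case II, on the event $\cF$ of \eqref{eq:F}, Lemma \ref{lem:tools}(d) gives
\[
\E\big[(\sqrt Me_k-z_k)^2\mid U,A_k\big]\lesssim M^{-1}+\tr(A_k\rho)^4\lesssim D^{-1/2}.
\]
Given $U$, the summands of $\wh Z_j-Z_j$ are independent and centered. Lemma \ref{lem:tools}(a) with $p=2$ shows that $\wh Z_j-Z_j$ is negligible.

\emph{The reserved block.}
Condition on $U$ and on blocks $1,\dots,L$, which fixes $\Phi=\Phi(Y_S)$. In Case II, $\Phi(H_0-\Theta)\Phi$ is the centered sum of the independent matrices $(rD/K_0)\wh y_k\Phi A_k\Phi$, $k\in\cK_0$. By Lemma \ref{lem:flat}(c), each has norm $\prec K^{-1/2}$. By \eqref{eq:pauli}, the sum of their second moments has norm at most
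\[
\frac{r^2D^2}{K_0}\Big(\frac1M+\max_{Q\ne I}\tr(Q\rho)^2\Big)\cdot\frac{\rank\Phi}{D}.
\]
The factor before the dot is $\prec1$. So \eqref{eq:rank} and Lemma \ref{lem:tools}(a) show that $\Phi(H_0-\Theta)\Phi$ is negligible. In Case I, the same argument with $e_k$ in place of $\wh y_k$ applies to $\Phi\wh Z_0\Phi$. The remaining term $\cC_0(\Theta)$ is negligible by Lemma \ref{lem:basic}(a).

\emph{Induction.}
We claim that $\wh Y_S-Y_S$ and $\wh X_S-X_S$ are negligible. From \eqref{eq:alg} and \eqref{eq:ideal},
\[
\wh Y_S-Y_S=\frac1{|S|}\sum_{j\in S}\Big[\wh Z_j-Z_j+\cC_j(X_{S\setminus j}-\wh X_{S\setminus j})+(1-\omega)\cC_j(\Theta-X_{S\setminus j})\Big].
\]
The arguments of $\cC_j$ are independent of the settings in block $j$. By Lemma \ref{lem:basic}(a), the second term is negligible by induction. The third is negligible because $\gamma_n\lesssim D^{-\beta}$ in Case I. Since $\rank X_S\le r$,
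\begin{align*}
\|\wh X_S-X_S\|&\le2\|\Phi(\wh Y_S)H_0\Phi(\wh Y_S)-X_S\|\\
&\lesssim\|H_0\|\,\|\wh Y_S-Y_S\|+\|\Phi(Y_S)(H_0-\Theta)\Phi(Y_S)\| .
\end{align*}
This proves the claim. Part (a) of the theorem follows because $\|\wh X_S-X_S\|_F^2\le2r\|\wh X_S-X_S\|^2$.

By \eqref{eq:rank} and Weyl's inequality, the eigenvalues of $\Phi(\wh Y_{[L]})$ beyond the first $\lfloor D/n\rfloor$ tend to zero. Hence $\Phi(Y_{[L]})\preceq\wh P+o(1)I$, and \eqref{eq:overlap} gives part (b).

For part (c), note that $\epsilon_t-m(s_t)=\int\theta^2q^2(1-\varphi^2)^2d\mu$. If $q>0$ and $\varphi<1$, then $(\theta-\sqrt{s_t})^2<2\theta/L$, so $\theta^2q^2\le4(\theta-\sqrt{s_t})^2\le8\theta/L$. Thus $\epsilon_t\le m(s_t)+8/L$. Let $\psi(x)=m(\tau+\gamma x)$. For fixed $p$ and $t\ge L-p$, we get $\epsilon_t\le\psi(\epsilon_{t-1})+O(p/L)$, with a constant independent of $L$. Since $\epsilon_t\le\kappa^2$ and $\psi$ is continuous and nondecreasing, the upper limits of $\epsilon_{L-1}$ and $\epsilon_L$ are at most the $p$-th iterate of $\psi$ at $\kappa^2$. These iterates decrease to the unique fixed point $m(s_\star)$. The bound on $s_L$ follows from \eqref{eq:se}. \qed

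\section{Proof of Lemma \ref{lem:sd}}\label{app:sd}

\begin{proof}
In this proof, $\prec$ and $O_\prec$ may hide a fixed power of $\Lambda$. Such factors arise only from the deterministic bounds $\|G\|,\|\zeta G\|\le\Lambda$, so all estimates are uniform in $\zeta$.

Let $(\cQ,d)$ be either $(X\mapsto\Pi X\Pi,\ r)$ or $(X\mapsto(\tr X/D)I,\ D)$, and put $B=\cQ(\Psi)^*/d$. The two terms in the lemma equal $\E\tr(B\Psi)$ for these two choices. Also $\|B\|_1\le\|\Psi\|\prec1$. Since $\Psi=WG-\sigma gG$, it suffices to show that
\begin{equation}\label{eq:goal}
\sum_k\E\tr(BW_kG)=\E[\sigma g\tr(BG)]+O_\prec\big(\sqrt{r/D}\big).
\end{equation}

\emph{Step 1: two preliminary estimates.}
Call $(A_k,\xi_k)$ sample $k$. Given $U$, the samples are independent. A superscript $k$ means that sample $k$ has been replaced by a conditionally independent copy, and a superscript $kl$ means that both samples have been replaced. Let $\E_k$ integrate over the original sample $k$. Since $V_{(k)}$ does not involve this sample, \eqref{eq:pauli} gives $\E_kW_k=0$.

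For any $S'\subseteq[L]$, replacing sample $k$ changes $Y_{S'}$ in two ways. Its own summand, if present, changes by $O_\prec(K^{-1/2})$ in norm. Each block $j\in S'$ not containing $k$ contributes $\cC_j(V_{S'\setminus j}-V_{S'\setminus j}^k)/|S'|$, where the argument is independent of the settings in block $j$. Lemma \ref{lem:basic} and induction on $|S'|$ give $\|Y_{S'}-Y_{S'}^k\|+\|X_{S'}-X_{S'}^k\|\prec K^{-1/2}$. Consequently
\begin{equation}\label{eq:stab}
\|W-W^k\|+\|G-G^k\|+|\sigma-\sigma^k|+\|\Psi-\Psi^k\|+\|B-B^k\|_1\prec K^{-1/2}.
\end{equation}

In Case II we also have, for $Q,Q'\in\cP$,
\begin{equation}\label{eq:flat2}
\max_{Q\ne I}|\tr(BQG)|+\max_{Q\ne Q'}|\tr(BQGQ'G)|\prec D^{-1/2}.
\end{equation}
Indeed, on the event of Lemma \ref{lem:flat}(a), $G$ is $(n\Lambda)^C$-Lipschitz in the spectral norm, and $B$ is $(n\Lambda)^C$-Lipschitz in the trace norm. The map $\pi_P$ conjugates both by $P$. It therefore multiplies the two traces by $\chi_P(Q)$ and $\chi_P(Q)\chi_P(Q')$, and each of these is $-1$ for some $P$. The traces are thus centered given the settings, and Lemma \ref{lem:tools}(b) gives \eqref{eq:flat2}.

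Resampled systems have the same law, so \eqref{eq:stab} and \eqref{eq:flat2} hold for them as well.

\emph{Step 2: expansion in one sample.}
By the resolvent identity, \eqref{eq:stab} and $\|W_k\|\prec K^{-1/2}$,
\begin{align*}
\tr(BW_kG)={}&\tr(B^kW_kG^k)+\tr\big((B-B^k)W_kG^k\big)\\
&+\tr\big(B^kW_kG^k(W-W^k)G^k\big)+O_\prec(K^{-3/2}).
\end{align*}
The first term vanishes under $\E_k$. The second has modulus at most $\|\Psi-\Psi^k\|\,d^{-1/2}\|\cQ(W_kG^k)\|_F$. For either choice of $\cQ$, \eqref{eq:pauli} gives $d^{-1}\E_k\|\cQ(A_kG^k)\|_F^2\le\Lambda^2r/D$. By \eqref{eq:W}, the second term therefore has expectation $O_\prec(K^{-1}\sqrt{r/D})$.

In the third term, write
\[
W-W^k=W_k-W_k^k+\sum_{l\ne k}\Gamma_{lk},\qquad \Gamma_{lk}=W_l-W_l^k .
\]
The contribution of $W_k^k$ vanishes under $\E_k$. We treat the other two contributions in turn.

\emph{Step 3: the diagonal contribution.}
The contribution of $W_k$ is $c_k^2\tr(B^kA_kG^kA_kG^k)+O_\prec(K^{-3/2})$. We claim that
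\begin{equation}\label{eq:diag}
\E\big[c_k^2\tr(B^kA_kG^kA_kG^k)\big]=\E\big[\sigma_kg^k\tr(B^kG^k)\big]+O_\prec(K^{-1}D^{-1/2}).
\end{equation}
In Case I, $\E[c_k^2\mid A_k]=\sigma_k(1-\tr(A_k\rho)^2)$, and \eqref{eq:diag} follows from \eqref{eq:pauli}.

In Case II, expand $G^k=\sum_Qa_QQ$. Then $a_I=g^k$ and $\sum_Q|a_Q|^2\le\Lambda^2$. For uniform $P\in\cP$, orthonormality of the signs and \eqref{eq:flat2} give
\[
\E_P\big|\tr\big(B^k(PG^kP-g^kI)G^k\big)\big|^2=\sum_{Q\ne I}|a_Q|^2|\tr(B^kQG^k)|^2\prec D^{-1}.
\]
The setting $A_k$ differs from a uniform $P$ with probability $D^{-2}$. Since $c_k^2\prec1/K$ and $\E_kc_k^2=\sigma_k$, this proves \eqref{eq:diag}.

By \eqref{eq:stab}, the sum of \eqref{eq:diag} over $k$ is $\E[\sigma g\tr(BG)]+O_\prec(D^{-1/2})$.

\emph{Step 4: the contribution of data reuse.}
It remains to bound $T_{kl}=\E\tr(B^kW_kG^k\Gamma_{lk}G^k)$ for $l\ne k$. These terms vanish in Case I. In Case II,
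\[
\Gamma_{lk}=b_{lk}A_l-\frac{\Delta_{lk}^\circ}{K'},\qquad b_{lk}=\frac{D}{K'}\tr(A_l\Delta_{lk}),\qquad \Delta_{lk}=V_{(l)}-V_{(l)}^k .
\]
The matrix $\Delta_{lk}$ does not involve sample $l$. It has rank at most $2r$ and norm $\prec K^{-1/2}$. By \eqref{eq:pauli} and $rD\lesssim K$,
\begin{equation}\label{eq:b}
\E_l\Gamma_{lk}=0,\qquad \|b_{lk}\|_{L^2}\prec K^{-1},\qquad b_{lk}\prec rDK^{-3/2}.
\end{equation}
None of $B^{kl}$, $G^{kl}$ and $W_k^l$ involves the original sample $l$. Hence $\E\tr(B^{kl}W_k^lG^{kl}\Gamma_{lk}G^{kl})=0$. Subtract this from $T_{kl}$ and use $W_k=W_k^l+\Gamma_{kl}$ to get
\[
T_{kl}=\E\tr(B^k\Gamma_{kl}G^k\Gamma_{lk}G^k)
+\E\tr\Big(W_k^l\big[G^k\Gamma_{lk}G^kB^k-G^{kl}\Gamma_{lk}G^{kl}B^{kl}\big]\Big).
\]
Replace $\Gamma_{kl}$, $\Gamma_{lk}$ and $W_k^l$ by $b_{kl}A_k$, $b_{lk}A_l$ and $c_k^lA_k$. By \eqref{eq:stab} and \eqref{eq:b}, each replacement costs $O_\prec(K^{-5/2})$. Thus
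\[
T_{kl}=\E\big[b_{kl}b_{lk}\tr(B^kA_kG^kA_lG^k)\big]+\E\big[c_k^lb_{lk}\tr(A_k\Xi)\big]+O_\prec(K^{-5/2}),
\]
where $\Xi=G^kA_lG^kB^k-G^{kl}A_lG^{kl}B^{kl}$.

In the first expectation, the event $A_k\ne A_l$ contributes $O_\prec(K^{-2}D^{-1/2})$, by \eqref{eq:flat2}, \eqref{eq:b} and Cauchy--Schwarz. The event $A_k=A_l$ has probability $D^{-2}$ and contributes $O_\prec(r^2K^{-3})=O_\prec(K^{-2}r/D)$.

In the second expectation, $\Xi$ does not involve the original sample $k$, and $\|\Xi\|_F\le\|\Xi\|_1\prec K^{-1/2}$. So $\|\tr(A_k\Xi)\|_{L^2}\prec(KD)^{-1/2}$ by \eqref{eq:pauli}. Together with $c_k^l\prec K^{-1/2}$ and \eqref{eq:b}, this bounds the expectation by $O_\prec(K^{-2}D^{-1/2})$.

Summing over at most $K^2$ pairs proves \eqref{eq:goal}.
\end{proof}

\section{Auxiliary Materials}

\begin{lemma}[Published results]\label{lem:tools}
Let $p\ge2$ be fixed.
\begin{enumerate}
\item[(a)] \textup{(\cite[Theorem A.1]{cgt}, with symmetrization.)} Independent centered Hermitian $D\times D$ matrices $S_k$ satisfy
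\[
\Big(\E\Big\|\sum_kS_k\Big\|^p\Big)^{1/p}\le C_p\log D\,\Big[\Big\|\sum_k\E S_k^2\Big\|^{1/2}+\big(\E\max_k\|S_k\|^p\big)^{1/p}\Big].
\]
\item[(b)] \textup{(\cite{mm}, with Gaussian concentration.)} Let $U$ be Haar-random and let $z$ be an independent standard Gaussian vector. If $h$ is $\lambda$-Lipschitz in $(U,z/\sqrt D)$ for the Euclidean norm, then $\|h-\E h\|_{L^p}\le C_p\lambda/\sqrt D$.
\item[(c)] \textup{(\cite[Theorem 2.1]{liu}.)} Let $P_1,\dots,P_{K_1}$ be independent and uniform in $\cP$, where $K_1=\lambda rD\log^6D$ is polynomial in $D$ and $\lambda\ge C$. With probability at least $1-e^{-c\lambda}$, we have $\sum_k|\tr(P_kX)|^2\le2(K_1/D)\|X\|_F^2$ for all $X$ of rank at most $4r$.
\item[(d)] \textup{(\cite{rio}.)} Let $x_1,\dots,x_M$ be i.i.d.\ with mean $0$ and variance $1$. There is a coupling with a standard normal $z$ such that $\E(M^{-1/2}\sum_ix_i-z)^2\le C\,\E x_1^4/M$.
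\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For a fixed Hermitian $X$ of rank at most $4r$ and fixed $p$, $(\E\|\cC_j(X)\|^p)^{1/p}\lesssim n\sqrt{\gamma_n}\,\|X\|$.
\item[(b)] The map $\Phi$ is $O(1)$-Lipschitz on Hermitian matrices in each of the norms $\|\cdot\|$ and $\|\cdot\|_{(r)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The summands $(D\tr(A_kX)A_k-X^\circ)/K_0$ are centered and have norm $O(\gamma_n\|X\|)$. By \eqref{eq:pauli}, their second moments sum to at most $(D/K_0)\|X\|_F^2\,I$, which has norm $O(\gamma_n\|X\|^2)$. Apply Lemma \ref{lem:tools}(a) and use $\gamma_n=O(1)$.

(b) By Duhamel's formula, $Y\mapsto e^{itY}$ is $|t|$-Lipschitz in every unitarily invariant norm. Fourier inversion then shows that $Y\mapsto f(Y)$ is $O(1)$-Lipschitz. For the scalar shift in $\Phi$, use $D^{-1/2}\|X\|_F\le r^{-1/2}\|X\|_{(r)}\le\|X\|$ and $\|I\|_{(r)}=\sqrt r$.
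\end{proof}

\end{document}
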